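# Weight Constrained Maximum Split Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $N$ weighted entities be given, together with their dissimilarities. The single-linkage hierarchy contains a maximum split partition for every number of clusters. When the weight of the clusters is bounded, the optimal partitions need not be nested. We study what it costs to nest them again. An $O(N^2)$ algorithm builds one hierarchy which contains, for every feasible number $M$ of clusters and weight bound $\bar w$, a partition into at most $M$ clusters of weight at most $2\bar w$ whose split is no smaller than the constrained optimum. More generally, allow $aM$ clusters of weight $b\bar w$, with $a\ge1$ and $b>1$. One hierarchy suffices for all instances if and only if $ab^{k-1}\ge k$ for every positive integer $k$. For $b<2$, the number of hierarchies needed in the worst case is $\Theta(N)$ if $a=1$, is $\Theta(\log N)$ if $1<a<\rho(b)$, and is bounded if $a>\rho(b')$ for some $1\le b'<b$. Here $\rho$ is the harmonic ratio of bin-packing with enlarged bins. Finally, suppose that each feasible level with exactly $M$ clusters must attain the split which is optimal under a bound of $\beta\ge1$ times the average cluster weight. The best possible guarantee on the weights is then $1+1/\beta$ times that bound.

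**Résumé:** Lorsque le poids des classes est borné, les partitions d'écart maximum ne sont plus nécessairement emboîtées. Nous construisons en $O(N^2)$ une hiérarchie qui atteint l'écart optimal pour tout nombre maximum de classes et toute borne admissibles, avec des poids au plus doubles de la borne. Tout facteur fixé strictement compris entre 1 et 2 exige $\Theta(N)$ hiérarchies dans le pire des cas. Nous étudions aussi l'effet de classes supplémentaires et le cas d'un nombre exact de classes.

**Keywords:** Hierarchy; Single-linkage; Split; Cluster weight; Constrained clustering; Bin-packing.

## 1. Introduction

The split of a partition is the smallest dissimilarity between entities of different clusters. For this criterion the single-linkage algorithm is optimal at all levels at once (Delattre and Hansen 1980), so that the number of clusters may be chosen after looking at the dendrogram. Its clusters, however, often have very unequal sizes. Hansen, Jaumard and Musitu (1990) therefore maximized the split subject to a bound $\bar w$ on the weight of the clusters, with exactly $M$ or at most $M$ clusters. They proved both problems NP-hard and solved them through bin-packing. Laber and Murtinho (2023) gave approximation algorithms for lower bounds on the cluster sizes.

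These methods treat one value of $M$ and one bound at a time, and the dendrogram is lost. Yet capacities and numbers of cells or storage devices change, and one would like to adapt to such changes by dividing or joining clusters, without reshuffling them. Variants of single linkage which favor balanced clusters do exist (e.g., Gagolewski, Bartoszuk and Cena 2016), but we know of none which is guaranteed to attain the constrained optimum.

In this paper we ask whether one hierarchy can solve all the weight-constrained problems on a given set of entities. We require the optimal split, and allow $aM$ clusters of weight $b\bar w$. The answer changes abruptly at $a=1$, $b=2$. There one hierarchy suffices, and it is found without solving any bin-packing problem. For $a=1$ and any fixed $1<b<2$, a number of hierarchies linear in $N$ may be necessary, even for a single value of $\bar w$. We determine exactly the pairs $(a,b)$ for which one hierarchy always suffices. For the other pairs with $b>1$ we find the order of the number of hierarchies needed, except on one boundary curve. We also obtain the exact worst case when level $M$ must have exactly $M$ clusters.

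The loss due to nesting has been studied for homogeneity criteria by Dasgupta and Long (2005) and by Lin, Nagarajan, Rajaraman and Williamson (2010). Arutyunova and Röglin (2022) determined this *price of hierarchy* for the radius and the diameter. The split differs in that its own price is 1, and all the loss comes from the constraints.

We borrow two tools. The first is the analysis by Bischof, Ebner and Erlebach (1998) of load balancing by repeated bisection of the heaviest part. The second is the Harmonic packing rule of Lee and Lee (1985), extended to enlarged bins by Csirik and Woeginger (2002). The harmonic ratio is also known to measure the loss in bin-packing when prescribed large classes of items may not be mixed (Azar, Emek, van Stee and Vainstein 2019; Epstein 2019). Here no classes are prescribed, and we must show that nesting itself creates them.

Section 2 states the problems, and Section 3 describes a divisive algorithm. Partitions into at most $M$ clusters are studied for one hierarchy in Section 4 and for several in Section 5. Section 6 deals with exactly $M$ clusters. An example and conclusions follow in Sections 7 and 8.

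As in the single-partition problems, only separation and weight are controlled, and the clusters need not be homogeneous.

## 2. Definitions and Problem Statement

Let $O$ be a set of $N$ entities with dissimilarities $d_{kl}$ and positive weights $w_k$. Write $W$ for the total weight and $w_{\max}$ for the largest weight. The weight $w(C)$ of a cluster is the sum of the weights of its entities. For a partition $P$, let $|P|$ be its number of clusters, $w(P)$ the weight of its heaviest cluster and $s(P)$ its split. We admit the partition $\{O\}$ and give it an infinite split.

A partition $Q$ **refines** $P$ if every cluster of $P$ is a union of clusters of $Q$. In that case $s(P)\ge s(Q)$. A **hierarchy** is a sequence $P_1,\ldots,P_N$ of partitions, its **levels**, such that $|P_M|=M$ and each level refines the previous one. Any chain of partitions ordered by refinement extends to a hierarchy. If two levels $R,R'$ satisfy $w(R)<w(R')$, then $R$ refines $R'$.

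Following Hansen, Jaumard and Musitu (1990), **Problem** $P1$ is to maximize $s(P)$ subject to $w(P)\le\bar w$ and $|P|=M$. **Problem** $P2$ has $|P|\le M$ instead. A pair $(M,\bar w)$ is **feasible** if $P2$ has a solution, and $s^*(M,\bar w)$ then denotes the optimum. Feasibility implies $\bar w\ge w_{\max}$ and $M\bar w\ge W$.

Let $a\ge1$ and $b>1$. A partition $P$ **$(a,b)$-serves** a feasible pair if

$$|P|\le aM,\qquad w(P)\le b\bar w,\qquad s(P)\ge s^*(M,\bar w).$$

A hierarchy serves a pair if one of its levels does. The hierarchical versions of the two problems are as follows.

**Problem** $H1$: Given bounds $\bar w_1\ge\bar w_2\ge\cdots$, call a hierarchy **well separated** if $s(P_M)$ is at least the optimum of $P1$ for $(M,\bar w_M)$ whenever that problem has a solution. Find a well separated hierarchy whose weights $w(P_M)$ are small.

**Problem** $H2$: Find as few hierarchies as possible which together $(a,b)$-serve all feasible pairs. We denote by $h_N(a,b)$ the largest number required by an instance with at most $N$ entities.

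Fix a single-linkage hierarchy $S_1,\ldots,S_N$. For $t\ge w_{\max}$, let $j(t)$ be the smallest $j$ with $w(S_j)\le t$. The following fact is classical.

**Lemma 1.** *Every partition $P$ is refined by some $S_j$ with $s(S_j)=s(P)$. In particular, $s^*(M,\bar w)\le s(S_{j(\bar w)})$.*

**Proof:** Take the smallest $j$ such that $S_j$ refines $P$. Then $s(P)\ge s(S_j)$. If $j>1$, the two clusters of $S_j$ which are joined in $S_{j-1}$ lie in different clusters of $P$. They contain two entities at dissimilarity $s(S_j)$, so equality holds. If $w(P)\le\bar w$, then $w(S_j)\le\bar w$ and $j\ge j(\bar w)$. •

All our lower bounds use the next construction.

**Lemma 2.** *Let $Q_1,\ldots,Q_p$ be partitions of $O$, each refining the previous one. The entities can be placed on the real line so that, for each $i$, the following holds. If $Q_i$ refines a feasible solution of $P1$ or $P2$, then it refines every partition whose split is at least the optimum of that problem.*

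**Proof:** Order the entities so that all clusters of all the $Q_i$ are intervals, and fix $\lambda>1$. Put a gap $\lambda^{-i}$ between two consecutive entities, where $Q_i$ is the first partition separating them, with $i=p+1$ if there is none. A partition refined by $Q_i$ has split at least $\lambda^{-i}$. Any other partition separates two consecutive entities of a cluster of $Q_i$, and has split at most $\lambda^{-i-1}$. •

As $\lambda$ is arbitrary, the lower bounds below remain true if the split need only be within a fixed factor of the optimum.

## 3. General Algorithm

The algorithm is divisive. At each iteration it selects a level of the single-linkage hierarchy, whose clusters we call **blocks**, and divides a cluster without cutting any block.

**Lemma 3.** *A union $C$ of two or more blocks can be divided in linear time into two unions of blocks, the heavier of which is a single block or weighs at most $2w(C)/3$.*

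**Proof:** If some block weighs at least $w(C)/3$, separate it from the others. Otherwise collect blocks until their weight first reaches $w(C)/3$. It is then less than $2w(C)/3$. •

The rules are the following.

(a) **Initialization**
Compute $S_1,\ldots,S_N$ and set $P_1=\{O\}$. Perform steps (b) to (d) for $m=2,\ldots,N$.

(b) **Target weight**
For Problem $H1$, set $t_m=\bar w_m$. For Problem $H2$, set $t_m=w(P_{m-1})/b$.

(c) **Current blocks**
Let $j_m$ be the smallest $j\ge m$ with $w(S_j)\le\max\{t_m,w_{\max}\}$. The blocks are the clusters of $S_{j_m}$.

(d) **Division**
Select a heaviest cluster of $P_{m-1}$. If it is a single block, select instead any cluster containing several blocks. Divide the selected cluster by Lemma 3 to obtain $P_m$.

We call the two versions WCMSH1 and WCMSH2. In both, $t_m$ is non-increasing, so $j_m$ is non-decreasing. By induction $S_{j_m}$ refines $P_{m-1}$ and $P_m$. Since $j_m\ge m$, some cluster of $P_{m-1}$ contains several blocks, and step (d) is always possible.

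Step (a) takes $O(N^2)$ time (Gower and Ross 1969). Each iteration, and each passage from $S_j$ to $S_{j+1}$, takes $O(N)$ time. The total is $O(N^2)$, the order of the size of the dissimilarity matrix.

## 4. One Hierarchy

Define

$$\alpha(b)=\max_{k=1,2,\ldots}\;k\,b^{1-k}.$$

Thus $\alpha(b)=1$ for $b\ge2$, $\alpha(b)=2/b$ for $3/2\le b\le2$, and $\alpha(1+\varepsilon)\sim1/(e\varepsilon)$ as $\varepsilon\to0$. We show that $h_N(a,b)=1$ for all $N$ if and only if $a\ge\alpha(b)$.

The next lemma is the bound of Bischof, Ebner and Erlebach (1998), in the form we need. We include a short proof.

**Lemma 4.** *Let $1/2\le q<1$ and $r=\max_{k\ge2}kq^{k-2}$. Starting from a set of weight $W$, repeatedly divide a part of weight at least $x$ into two, each new part having at most $q$ times its weight. If $L\ge2$ parts result, then $L\le rW/x$.*

**Proof:** Take $x=1$ and $\kappa=1/(1-q)$. We prove by induction that $W\ge L/r$, and that $W\ge q^{2-L}$ if $L\le\kappa$. The second inequality implies the first, and it is clear for $L=2$. Let $L\ge3$ and consider the first division.

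Suppose that one of the two parts is never divided again. The other weighs at most $qW$ and yields $L-1$ parts. If $L\le\kappa$, then $qW\ge q^{3-L}$. If $L>\kappa$, then $qW\ge(L-1)/r\ge qL/r$.

Otherwise the two parts yield $L_1\ge2$ and $L_2\ge2$ parts, and $W\ge L_1/r+L_2/r=L/r$. If $L\le\kappa$, Bernoulli's inequality gives $q^{L/2}\ge1-(1-q)L/2\ge1/2$. Hence

$$W\ge q^{2-L_1}+q^{2-L_2}\ge2q^{2-L/2}\ge q^{2-L}.\quad •$$

**Theorem 1.** *For every $b>1$, the hierarchy built by algorithm WCMSH2 $(\alpha(b),b)$-serves all feasible pairs. In particular, for $b=2$ it $(1,2)$-serves them all.*

**Proof:** Let $(M,\bar w)$ be feasible, and let $P_L$ be the first level with $w(P_L)\le b\bar w$. If $L=1$ there is nothing to prove. Otherwise $t_m>\bar w\ge w_{\max}$ for $2\le m\le L$.

We claim that $j_m=j(t_m)$ for these $m$. By induction $S_{j(t_m)}$ refines $P_{m-1}$. It does so properly, because $w(S_{j(t_m)})\le t_m<w(P_{m-1})$. So $j(t_m)\ge m$, which proves the claim. In particular $j_L\le j(\bar w)$, and Lemma 1 gives $s(P_L)\ge s^*(M,\bar w)$.

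At each of these iterations the heaviest cluster weighs more than $t_m$, so it is the one divided. Its weight $y$ exceeds $b\bar w$, and the blocks weigh at most $y/b$. Both new parts therefore weigh at most $qy$, where $q=\max\{1/b,2/3\}$. By Lemma 4,

$$L\le\frac rb\cdot\frac W{\bar w}\le\frac rb\,M.$$

If $b\le3/2$, then $r/b=\max_{k\ge2}kb^{1-k}$. If $b\ge3/2$, then $r/b=2/b$. In both cases $r/b\le\alpha(b)$. •

**Theorem 2.** *If $b>1$ and $1\le a<\alpha(b)$, there is a set of points on the line, with unit weights, for which no hierarchy $(a,b)$-serves all feasible pairs.*

**Proof:** We have $a<kb^{1-k}$ for some $k\ge2$, and hence $b<2$. Choose a rational $c=u/v$ with $b<c<2$ and $a<kc^{1-k}$. Put $n_i=u^{k-1-i}v^i$ for $0\le i\le k-1$, so that $n_{i-1}=cn_i$.

Take $K=v^{k-1}$ disjoint groups of $n_0$ entities. In each group choose sets $A_0\supset A_1\supset\cdots\supset A_{k-2}$ with $|A_i|=n_i$, and let $B_i=A_{i-1}\setminus A_i$. Note that $|B_i|<n_i$. Let $Q_0$ be the partition into groups. For $1\le i\le k-2$, let $Q_i$ consist of the sets $A_i$ and $B_i$ of all groups, the other entities being singletons. Apply Lemma 2 to this chain.

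Suppose that one hierarchy serves all feasible pairs. For $i\le k-2$, let $R_i$ be a level serving $(N,n_i)$. As $Q_i$ is feasible for this pair, it refines $R_i$. Let $R_{k-1}$ be a level serving $(M,n_{k-1})$, where $M=u^{k-1}$. This pair is feasible because $Mn_{k-1}=N$.

Since $b<2$, we have $R_0=Q_0$. Assume that the $K$ sets $A_{i-1}$ are clusters of $R_{i-1}$. As $w(R_i)\le bn_i<n_{i-1}$, the level $R_i$ refines $R_{i-1}$ and divides each of these sets. So $|R_i|\ge|R_{i-1}|+K$. If $i\le k-2$, the only possible division is into $A_i$ and $B_i$, and the induction continues. Finally

$$|R_{k-1}|\ge kK=kc^{1-k}M>aM,$$

a contradiction. •

## 5. Several Hierarchies

When $b\ge2$ one hierarchy suffices, so we assume $1<b<2$ throughout this section. Constants in the order symbols depend on $a$ and $b$. For $y\ge1$, define

$$\rho(y)=\sup\Big\{\sum_t\frac1{\lfloor y/x_t\rfloor}\;:\;x_t>0,\ \sum_tx_t\le1\Big\},$$

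the supremum being over finite lists. We call the first sum the **value** of the list. This is the harmonic ratio for bins of size $y$, which Csirik and Woeginger (2002) evaluate by a greedy expansion of $1/y$ into unit fractions. For instance, $\rho(1)\approx1.691$. Our proofs use only the definition.

We first reduce the set of pairs to be served. Given a feasible pair $(M,\bar w)$, take an optimal partition with the smallest number $L$ of clusters. If $L=1$, every hierarchy serves the pair. Otherwise any two clusters together weigh more than $\bar w$, so that $\bar w<2W/L$. Moreover, a partition serving $(L,\bar w)$ serves $(M,\bar w)$. It is thus enough to serve the feasible pairs with

$$2\le M\le N,\qquad W/M\le\bar w<2W/M,$$

which we call **reduced**.

**Theorem 3.** *For $1<b<2$, $h_N(1,b)=\Theta(N)$. The lower bound holds for points on the line with unit weights and a single value of $\bar w$.*

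**Proof:** For a reduced pair, round $\bar w$ up to the nearest number $b^iW/M$ with $i$ an integer. An optimal partition for the resulting pair serves the original one. There are $O(N)$ resulting pairs, and each can be given its own hierarchy.

For the lower bound, choose an integer $n$ with $2(n-1)>bn$. Take $K$ groups $G_1,\ldots,G_K$ of $n-1$ entities each. For each integer $M$ with $K(n-1)/n\le M\le K$, let $Q^M$ consist of $G_1,\ldots,G_M$ and singletons. These partitions form a chain, to which we apply Lemma 2.

There are $(K-M)(n-1)\le M$ entities outside $G_1,\ldots,G_M$. Adding at most one of them to each of these groups gives a feasible solution for $(M,n)$. A partition serving this pair therefore keeps $G_1,\ldots,G_M$ whole. It cannot put two of them together. So it has exactly $M$ clusters, each containing one of these groups.

Suppose that one hierarchy serves $(M,n)$ and $(M',n)$ with $M<M'$. Then $P_{M'}$ refines $P_M$, so $G_{M+1}$ lies within a cluster of $P_M$. That cluster contains two groups, which is impossible. Hence at least $K/n=N/(n(n-1))$ hierarchies are needed. •

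When $a>1$, the number of clusters can be rounded too. Fix $\theta>1$. Given a reduced pair, round $M$ up to $\mu=\theta^e$, and round $\bar w$ up to $\omega=\theta^{d-e}W$, with $d$ and $e$ integers. We call $(\mu,\omega)$ a **rounded pair**; $\mu$ is an upper bound on the number of clusters and need not be an integer. We have

$$0\le e\le\lceil\log_\theta N\rceil,\qquad 1\le\theta^d<2\theta^2,$$

so $d$ takes a bounded number of values. A partition which $(a/\theta,b/\theta)$-serves $(\mu,\omega)$ also $(a,b)$-serves $(M,\bar w)$.

**Theorem 4.** *For $1<b<2$ and $1<a<\rho(b)$, $h_N(a,b)=\Theta(\log N)$. The lower bound holds for points on the line with unit weights.*

**Proof:** For the upper bound take $\theta=\min\{a,b\}$, and one optimal partition for each of the $O(\log N)$ rounded pairs.

For the lower bound we need a list $x_1,\ldots,x_\nu$ of value greater than $a$ with $x_1>b/2$. If $x\le b/2$, then $1/\lfloor b/x\rfloor\le3x/(2b)$. So a list with no term above $b/2$ has value at most $3/(2b)$. The list $(x,1-x)$, with $x$ slightly above $b/2$, has value at least $1+(1-x)/b>3/(2b)$. The required list therefore exists.

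Decreasing the terms slightly does not change the value, and scaling them up to sum 1 does not decrease it. We may thus assume $x_t=n_t/n$, with positive integers $n_t$ of sum $n$. Let $c>bn$ be a common multiple of the $n_t$.

*The instance.* For each word $\tau=(\tau_1,\ldots,\tau_p)$ over $\{1,\ldots,\nu\}$, take a **family** of $c^p\prod_in_{\tau_i}$ entities. Then $N=(nc)^p$. The word of a uniformly random entity has independent letters, each equal to $t$ with probability $x_t$.

Let $Q_i$ cut the family of $\tau$ into pieces of size $n_{\tau_i}c^{p-i}$, said to be of **type** $\tau_i$. By the choice of $c$, this can be done so that $Q_{i+1}$ refines $Q_i$. Apply Lemma 2.

Put $\bar w_i=nc^{p-i}$ and $M_i=N/\bar w_i$. The partition $Q_i$ has $M_i$ pieces of each type $t$, of weight $x_t\bar w_i$. Forming clusters with one piece of each type gives a feasible solution for $(M_i,\bar w_i)$. So $Q_i$ refines every partition serving this pair.

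*Each hierarchy serves few of these pairs.* Let $\pi_q$ be the probability that more than half of $q$ independent letters equal 1. Since $x_1>1/2$, we have $\pi_q\to1$. Fix $q$, depending only on $a$ and $b$, such that

$$\pi_q\sum_t\frac1{\lfloor b/x_t\rfloor}>a.$$

Suppose that one hierarchy serves the pairs with indices $i_1<\cdots<i_q<i$, by levels $R_{i_1},\ldots,R_{i_q},R_i$. The clusters of $R_i$ weigh at most $bnc^{p-i}<c^{p-i+1}$, which is less than any piece of $Q_{i_l}$. Hence $R_i$ refines every $R_{i_l}$.

Call a family **typical** if its word has the letter 1 in more than half of the positions $i_1,\ldots,i_q$. Any two typical families have the letter 1 in a common position $i_l$. Their pieces in $Q_{i_l}$ each weigh more than $b\bar w_{i_l}/2$, so no cluster of $R_{i_l}$ meets both families. Consequently each cluster of $R_i$ meets at most one typical family.

By independence of the letters, the typical families contain $\pi_qM_i$ pieces of $Q_i$ of each type $t$. All pieces of one family have the same type, and a cluster of $R_i$ holds at most $\lfloor b/x_t\rfloor$ pieces of type $t$. Thus

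$$|R_i|\ge\pi_qM_i\sum_t\frac1{\lfloor b/x_t\rfloor}>aM_i,$$

a contradiction. At least $p/q=\Omega(\log N)$ hierarchies are therefore needed. •

**Theorem 5.** *If $1\le b'<b<2$ and $a>\rho(b')$, then $h_N(a,b)$ is bounded independently of $N$.*

**Proof:** Note that $\rho(b')\ge1$. Choose $\theta>1$ and an integer $z\ge2$ such that $\theta b'\le b$ and

$$\rho'=\frac z{z-1}\,\rho(b')<a'=\frac a\theta.$$

Then choose an integer $T$ such that $\Lambda=\theta^T$ satisfies $\Lambda\ge z$ and $\rho'+za'/\Lambda\le a'$. It suffices to $(a',b')$-serve the rounded pairs.

*Harmonic packing.* For an item of size $x\le1$, put

$$f(x)=\frac1{\lfloor b'/x\rfloor}\quad\text{if }x>\frac{b'}z,\qquad f(x)=\frac{zx}{(z-1)b'}\quad\text{otherwise}.$$

Any set of items can be packed in at most $\sum f(x)+z$ bins of size $b'$. Indeed, for $k=1,\ldots,z-1$, pack the items with $\lfloor b'/x\rfloor=k$ by groups of $k$. Pack the remaining items one after the other, opening a new bin when the next item does not fit. In each of these $z$ classes, every bin but the last has $\sum f(x)\ge1$.

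Moreover $f(x)\le\frac z{z-1}\cdot\frac1{\lfloor b'/x\rfloor}$ for all $x$. So items of total size at most 1 have $\sum f(x)\le\rho'$.

*The hierarchies.* Give a separate hierarchy to each rounded pair with $e<T$. Group the other rounded pairs according to $d$ and to $e$ modulo $T$. The number of hierarchies and groups so obtained is bounded, and we show that one chain serves a whole group.

List the pairs of a group as $(\mu_1,\omega_1),(\mu_2,\omega_2),\ldots$, so that $\mu_1\ge\Lambda$, $\mu_{i+1}\ge\Lambda\mu_i$ and $\omega_{i+1}\le\omega_i/\Lambda$. By Lemma 1, some $S_{k_i}$ refines an optimal partition for the $i$-th pair and has the same split. Put $J_i=\min_{l\ge i}k_l$. This index is non-decreasing in $i$, and $s(S_{J_i})\ge s^*(\mu_i,\omega_i)$.

Regard the clusters $B$ of $S_{J_i}$ as items of size $w(B)/\omega_i$. We claim that they satisfy $\sum f\le\rho'\mu_i$. If $J_i=k_i$, they fit in at most $\mu_i$ bins of size 1, and the claim follows. Otherwise $J_i=k_l$ with $l>i$, so every size is at most $1/\Lambda\le b'/z$. The total size is at most $\mu_i$, and $\sum f\le z\mu_i/((z-1)b')\le\rho'\mu_i$.

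Set $R_0=\{O\}$. Obtain $R_i$ by applying the harmonic packing to these items, separately within each cluster of $R_{i-1}$. This is possible because $S_{J_i}$ refines $R_{i-1}$. Then $R_i$ refines $R_{i-1}$, $w(R_i)\le b'\omega_i$ and $s(R_i)\ge s^*(\mu_i,\omega_i)$. By induction $|R_{i-1}|\le a'\mu_i/\Lambda$, and so

$$|R_i|\le\rho'\mu_i+z|R_{i-1}|\le a'\mu_i.\quad •$$

For example, take $b=3/2$. The formula of Csirik and Woeginger gives $\rho(3/2)=1+\frac16+\frac1{42}+\cdots\approx1.191$, and $\rho(b')\to6/5$ as $b'$ increases to $3/2$. The worst-case number of hierarchies is therefore as follows.

| $a$ | $h_N(a,3/2)$ for large $N$ |
|---|---|
| $a=1$ | $\Theta(N)$ |
| $1<a<\rho(3/2)$ | $\Theta(\log N)$ |
| $6/5<a<4/3$ | bounded, and at least 2 |
| $a\ge4/3$ | 1 |

In general we do not determine the order of $h_N(a,b)$ when $a$ lies between $\rho(b)$ and the left limit of $\rho$ at $b$, endpoints included. There we know only the upper bound $O(\log N)$.

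## 6. Exactly M Clusters

We turn to Problem $H1$. Every level now has its own requirement on the split, so a cluster may have to be divided while all its available divisions are very uneven. Lemma 4 no longer applies, and we use a potential function instead.

Fix $W$ and a non-increasing sequence $(\bar w_m)$ which tends to 0 and satisfies $m\bar w_m\ge W$. For $0<x<W$, let $g(y)$ be the largest integer strictly smaller than $2y/x$. For positive arguments,

$$g(y)+g(y')\le g(y+y'),\qquad g(y)\ge1\iff y>x/2,\qquad g(y)\ge2\iff y>x.$$

For each $m$ with $\bar w_m>x$, put $k_m=g(\bar w_m)$ and $G_m=\min\{mk_m,\,g(W)\}$. Define

$$\ell(x)=\max_{m\,:\,\bar w_m>x}\big(m+G_m-\lceil G_m/k_m\rceil\big).$$

The next theorem shows that $\ell(x)$ is exactly the worst-case number of clusters needed to bring all weights down to $x$. One hierarchy attains this bound for all $x\ge w_{\max}$ simultaneously.

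**Theorem 6.** *Let $W$, $(\bar w_m)$ and $x$ be as above.*

*(i) For every instance of total weight $W$, algorithm WCMSH1 builds a well separated hierarchy. If $w_{\max}\le x$, then $w(P_M)\le x$ for all levels $M\ge\ell(x)$.*

*(ii) There is an instance on the line, of total weight $W$ and with $w_{\max}\le x$, in which every well separated hierarchy has $w(P_M)>x$ for all $M<\ell(x)$.*

**Proof:** (i) Suppose that $P1$ has a solution for $(M,\bar w_M)$, with $M\ge2$. By Lemma 1, an optimal solution is refined by some $S_j$ with the same split. Then $j\ge M$ and $w(S_j)\le\bar w_M$, so $j\ge j_M$. Hence $s(P_M)\ge s(S_{j_M})\ge s(S_j)$, and the hierarchy is well separated.

Now put $\varphi(y)=\max\{g(y)-1,0\}$ and $\Phi(P)=\sum_{C\in P}\varphi(w(C))$. Suppose that $w(P_M)>x$, so that $\Phi(P_M)\ge1$. Let $m\le M$ be the last index such that $m=1$ or $\Phi(P_m)\ge\Phi(P_{m-1})$. Each later iteration up to $M$ decreases $\Phi$ by at least 1. Therefore

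$$M<m+\Phi(P_m).\tag{1}$$

We claim that $\bar w_m>x$ and that every cluster $C$ of $P_m$ has $g(w(C))\le k_m$. This is clear for $m=1$. For $m\ge2$, consider the heaviest cluster selected in $P_{m-1}$, and let $y>x$ be its weight. We first find a block $B$ with $g(w(B))=g(y)$.

If this cluster is itself a block, take it as $B$. Otherwise it is divided into parts of weights $y_1\ge y_2$. If $y_2>x/2$, then

$$\varphi(y_1)+\varphi(y_2)=g(y_1)+g(y_2)-2\le g(y)-2<\varphi(y),$$

contrary to the choice of $m$. So $y_2\le x/2$ and $\varphi(y_2)=0$. The choice of $m$ now gives $\varphi(y_1)\ge\varphi(y)\ge1$, whence $g(y_1)=g(y)\ge2$. Thus $y_1>x\ge2y_2$, and $y_1>2y/3$. By Lemma 3 the heavier part is a block, which we take as $B$.

In both cases $w(B)>x\ge w_{\max}$, so step (c) gives $w(B)\le\bar w_m$. Every cluster of $P_m$ weighs at most $y$, and $g(y)=g(w(B))\le k_m$. This proves the claim.

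Let $G=\sum_{C\in P_m}g(w(C))$. By the claim and the superadditivity of $g$, we have $G\le G_m$. At least $\lceil G/k_m\rceil$ terms of this sum are positive. As $G-\lceil G/k_m\rceil$ is non-decreasing in $G$,

$$\Phi(P_m)\le G-\lceil G/k_m\rceil\le G_m-\lceil G_m/k_m\rceil.$$

With (1), this gives $M<\ell(x)$.

(ii) Let $m$ attain the maximum defining $\ell(x)$. Write $G_m=g_1+\cdots+g_m$, with integers $0\le g_i\le k_m$ of which exactly $\lceil G_m/k_m\rceil$ are positive, and with $g_1\ge2$. We have $g_ix/2<\bar w_m$ and $G_mx/2<W\le m\bar w_m$. So there are numbers $W_i$ of sum $W$ with $g_ix/2<W_i\le\bar w_m$.

Form $m$ groups. The $i$-th group has $g_i$ **heavy** entities of weight slightly above $x/2$, and further entities of weight at most $x$ which bring its weight to $W_i$. Apply Lemma 2 to the partition $Q$ into groups. Since $Q$ is feasible for $(m,\bar w_m)$, it refines the level $P_m$ of any well separated hierarchy. Both have $m$ clusters, so $P_m=Q$.

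A level of weight at most $x$ must separate all heavy entities. It therefore refines $Q$, and has at least $m+G_m-\lceil G_m/k_m\rceil=\ell(x)$ clusters. •

The most natural bounds allow a fixed multiple of the average cluster weight.

**Theorem 7.** *Let $\beta\ge1$ and $\bar w_M=\beta W/M$. The well separated hierarchy built by algorithm WCMSH1 satisfies, at every level,*

$$w(P_M)\le\max\Big\{w_{\max},\ \frac{(\beta+1)W}{M+1}\Big\}.$$

*In particular, $w(P_M)<(1+1/\beta)\,\bar w_M$ whenever $P1$ has a solution for $(M,\bar w_M)$. No smaller factor can be guaranteed at these levels by well separated hierarchies, even for points on the line with unit weights.*

**Proof:** Let $x$ be the right-hand side. We may assume $x<W$. If $\bar w_m>x$, then $k_m\ge2$ and $m<2\beta W/(k_mx)$. Also $G_m<2W/x$. Hence

$$m+G_m-\lceil G_m/k_m\rceil<\frac{2W}x\Big(1+\frac{\beta-1}{k_m}\Big)\le\frac{(\beta+1)W}x\le M+1.$$

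So $\ell(x)\le M$, and Theorem 6 applies.

For the lower bound, take $K\ge2$, $m=\lfloor\beta K\rfloor$ and $M=m+K-1$. Let $Q$ consist of $K$ groups of $n$ entities and of $m-K$ singletons, where $n$ is a large multiple of $M$. Apply Lemma 2. As $\bar w_m\ge N/K\ge n$, the partition $Q$ is feasible, and every well separated hierarchy has $P_m=Q$. After $K-1$ further divisions one group is still whole, so $w(P_M)\ge n$.

Problem $P1$ has a solution at level $M$, since $\lceil N/M\rceil\le\beta N/M$. This inequality holds for large $n$ if $\beta>1$, and because $M$ divides $N$ if $\beta=1$. Finally, $n/\bar w_M$ tends to $M/(\beta K)$ as $n\to\infty$, and this tends to $1+1/\beta$ as $K\to\infty$. •

## 7. Example

Take twelve points of unit weight on the line, in four groups:

$$G_1=\{0,1,2\},\quad G_2=\{7,8,9\},\quad G_3=\{13,14,15\},\quad G_4=\{18,20,22\}.$$

Let $\bar w=4$. For $M=4$, the only optimal partition consists of the four groups, and has split 3. For $M=3$, an optimal partition adds one point of $G_4$ to each of the other groups, and has split 2. These partitions are not nested.

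Apply algorithm WCMSH2 with $b=2$. The first target is $t_2=6$, and the blocks are $G_1$, $G_2$ and $G_3\cup G_4$. This gives $P_2=\{G_1\cup G_2,\ G_3\cup G_4\}$, of weight 6 and split 4. This one level serves both pairs above, with a split larger than either optimum. The next two targets equal 3, and $P_4$ consists of the four groups.

Now consider Problem $H1$ with $\beta=1$. As $\bar w_4=3$, every well separated hierarchy has the four groups as its fourth level. Its third level then has weight $6=2W/4$, which is the bound of Theorem 7.

## 8. Conclusions

The dendrogram can be kept in weight-constrained maximum split clustering. One hierarchy, computed in $O(N^2)$ time, attains the optimal split for all feasible bounds on the number and on the weight of the clusters, provided that the weight bound may be doubled. Any fixed factor strictly between 1 and 2 requires linearly many hierarchies in the worst case, unless more clusters are allowed. A fixed proportion of extra clusters reduces this number to a logarithmic one, then to a bounded one, and finally to one. With exactly $M$ clusters and bounds $\beta W/M$, the best factor is $1+1/\beta$.

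Lower bounds on the weights behave differently. Take $K$ groups, each made of one entity of weight $K$ and one of weight 1, apply Lemma 2, and ask for clusters of weight at least $W/M$ at level $M$. Optimality of the split forces level $K$ to consist of the groups. Level $K+1$ then has a cluster of weight 1, although the bound $K$ is feasible there. So no constant factor is possible.

The order of $h_N(a,b)$ on the boundary described at the end of Section 5 remains open. So does the exact number of hierarchies needed when $a$ is above that boundary and below $\alpha(b)$.

## References

ARUTYUNOVA, A., and RÖGLIN, H. (2022), "The Price of Hierarchical Clustering," arXiv:2205.01417.

AZAR, Y., EMEK, Y., VAN STEE, R., and VAINSTEIN, D. (2019), "The Price of Clustering in Bin-Packing with Applications to Bin-Packing with Delays," in *Proceedings of the 31st ACM Symposium on Parallelism in Algorithms and Architectures*.

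BISCHOF, S., EBNER, R., and ERLEBACH, T. (1998), "Load Balancing for Problems with Good Bisectors, and Applications in Finite Element Simulations," Technical Report TUM-I9811, Technische Universität München; also in *Proceedings of Euro-Par'98*.

CSIRIK, J., and WOEGINGER, G. J. (2002), "Resource Augmentation for Online Bounded Space Bin Packing," *Journal of Algorithms, 44*, 308-320.

DASGUPTA, S., and LONG, P. M. (2005), "Performance Guarantees for Hierarchical Clustering," *Journal of Computer and System Sciences, 70*, 555-569.

DELATTRE, M., and HANSEN, P. (1980), "Bicriterion Cluster Analysis," *IEEE Transactions on Pattern Analysis and Machine Intelligence, PAMI-2(4)*, 277-291.

EPSTEIN, L. (2019), "On Bin Packing with Clustering and Bin Packing with Delays," arXiv:1908.06727.

GAGOLEWSKI, M., BARTOSZUK, M., and CENA, A. (2016), "Genie: A New, Fast, and Outlier-Resistant Hierarchical Clustering Algorithm," *Information Sciences, 363*, 8-23.

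GOWER, J. C., and ROSS, G. J. S. (1969), "Minimum Spanning Trees and Single Linkage Cluster Analysis," *Applied Statistics, 18*, 54-64.

HANSEN, P., JAUMARD, B., and MUSITU, K. (1990), "Weight Constrained Maximum Split Clustering," *Journal of Classification, 7*, 217-240.

LABER, E. S., and MURTINHO, L. (2023), "Optimization of Inter-group Criteria for Clustering with Minimum Size Constraints," in *Advances in Neural Information Processing Systems, 36*; arXiv:2401.07091.

LEE, C. C., and LEE, D. T. (1985), "A Simple On-line Bin-Packing Algorithm," *Journal of the ACM, 32*, 562-572.

LIN, G., NAGARAJAN, C., RAJARAMAN, R., and WILLIAMSON, D. P. (2010), "A General Approach for Incremental Approximation and Hierarchical Clustering," *SIAM Journal on Computing, 39*, 3633-3669.
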